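\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\ff}{\mathbf f}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\begin{document}

\begin{center}
{\Large\bf Kernel tests with a diagonal and minimax signal detection under an arbitrary random design}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent{\bf Abstract.} The kernel tests of Bui (2019) for the nullity of a regression function delete the diagonal of the kernel matrix and use a second sample to estimate the variance. We determine the effect of these two choices. For an arbitrary design distribution and bounded alternatives in an ellipsoid, the squared minimax separation radius is the value of a convex program over kernels, in which the diagonal enters through the variance of $K(X,X)$. In the nonparametric range, this holds up to constants under a truncation condition. It holds with the exact constant when the ellipsoid contains a ball of radius slightly larger than $n^{-1/2}$. Nothing is assumed about eigenfunctions or about the tails of the design. For Sobolev balls on the line, we evaluate the program by a packing number of the design and construct an aggregated test that adapts to the design and to the smoothness. Deleting the diagonal can cost a power of $n$, whereas the second sample only caps the squared radius at $n^{-1/2}$.

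\section{Introduction}

Let $X=(X_1,\dots,X_n)$, $n\ge2$, be i.i.d.\ variables with an arbitrary distribution $\nu$ on a measurable space $E$. The data consist of $X$ and of
\begin{equation}\label{model}
Y_i=f(X_i)+\sigma\epsilon_i\quad(1\le i\le n),\qquad Y_i=\sigma\epsilon_i\quad(n<i\le n+m),
\end{equation}
where the $\epsilon_i$ are i.i.d.\ standard Gaussian and independent of $X$, and $\sigma>0$ is unknown. The last $m\ge0$ observations form a second sample, for instance normalized differences of replicates. We test
\[
(H_0):\ f=0\qquad\text{against}\qquad(H_1):\ f\ne0 .
\]
A test has level $\alpha$ if its first kind error is at most $\alpha$ for every value of the variance.

We write $\|\cdot\|$ for the norm of $\mathbb L^2(\nu)$. Let $H$ be a linear space of functions with a finite fourth moment under $\nu$, and let $Q$ be a nonnegative quadratic form on $H$. For $b>0$, the alternatives belong to
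\[
\cE(b)=\{f\in H:\ Q(f)\le1,\ \|f\|_\infty\le b\}.
\]
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The squared minimax radius $\rho_n^2$ is the infimum of the numbers $r$ for which some level $\alpha$ test $\Phi$ satisfies $\PP_{f,\sigma}(\Phi=0)\le\beta$ for all $f\in\cE(b)$ with $\|f\|^2\ge r$. In this definition the test may depend on $\nu$.

In Gaussian white noise, Ermakov (1990) obtained the exact asymptotics of this problem from an extremal problem on the semi-axes of the ellipsoid; see also Ingster and Suslina (2003). Non-asymptotic versions, which cover fixed designs with known variance, are due to Baraud (2002) and Wei and Wainwright (2020). For random designs, Ingster and Sapatinas (2009) and Comminges and Dalalyan (2013) proved exact asymptotics when the design is uniform, or can be made uniform, under conditions on the basis. Sang, Lin and Zhu (2026) obtain minimax rates for general kernels when the eigenvalues decay polynomially and the eigenfunctions are uniformly bounded. In all these results the answer is a function of the semi-axes. For estimation, Pathak, Wainwright and Xiao (2024) removed such conditions by means of a variational formula. We know of no counterpart for testing.

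Following Fromont, Laurent and Reynaud-Bouret (2013), Bui (2019) bases a test on
\[
T_K=\sum_{1\le i\ne j\le n}K(X_i,X_j)Y_iY_j
\]
for a general symmetric kernel $K$, and divides it by a variance estimator computed from a second sample. The design density is only assumed to be bounded, and its support may be the whole line. This raises a question. \emph{For a given design, is anything lost by deleting the terms $i=j$, and is anything gained from the second sample?}

We answer it by computing $\rho_n^2$. The answer is governed by the functional
\begin{equation}\label{info}
\cI(K)=n(n-1)\iint K^2\,d\nu\,d\nu+n\Var K(X_1,X_1)+\bar m\,(\tr K)^2,
\end{equation}
where $\tr K=\int K(x,x)\,d\nu(x)$ and $\bar m=nm/(n+m)$. The first term is the classical one, and the third is the contribution of the second sample. The middle term is not a function of the eigenvalues of $K$. It appears because a signal too complex to correlate distinct observations can still make the responses look heteroscedastic.

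Section \ref{general} describes the tests and states the general results. Section \ref{examples} treats linear functions and Sobolev balls. Section \ref{aggreg} gives an aggregated test for Sobolev balls that does not use $\nu$. The longer proofs are in the Appendix.

\section{Tests based on a kernel with its diagonal.}\label{general}

\subsection{Definition of the testing procedure.}

Let $\hat v=(n+m)^{-1}\sum_{i\le n+m}Y_i^2$, and put
\[
W_K=\frac1{\hat v}\sum_{i,j=1}^nK(X_i,X_j)Y_iY_j,\qquad W_K^\circ=\frac{T_K}{\hat v}.
\]
Under $(H_0)$, the distributions of these statistics given $X$ are free of $\sigma$. As in Bui (2019), the level $a$ test based on a statistic rejects when the statistic exceeds its conditional $(1-a)$ null quantile. We denote by $\Phi_K$ the test that rejects when at least one of the level $\alpha/2$ tests based on $W_K$ and $W_K^\circ$ does. It has level $\alpha$ for every $n$ and every design.

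The statistic $W_K$ is of a classical type: it is a score statistic for a Gaussian prior on $f$ (Cox et al., 1988; Goeman et al., 2006). Our contribution is the choice of $K$ and the resulting optimality.

\subsection{Choice of the kernel and second kind error.}

Write $(g\otimes g)(x,y)=g(x)g(y)$. Let $\cK$ be the convex set of finite sums $\sum_kg_k\otimes g_k$ with $g_k\in H$ and $\sum_kQ(g_k)\le1$. For $u,r>0$, define
\begin{equation}\label{program}
\begin{aligned}
r_n(u)&=\sup\{\tr K:\ K\in\cK,\ \cI(K)\le u^2\},\\
U(r)&=\inf\{\cI(K)^{1/2}:\ K\in\cK,\ \tr K=r\}.
\end{aligned}
\end{equation}
The set $\cK$ is stable under multiplication by numbers in $[0,1]$. Hence $U$ is nondecreasing and
\begin{equation}\label{scaling}
U(r)\ge u\,r/r_n(u)\qquad\text{for }r>r_n(u).
\end{equation}
If $U(r)=\infty$, no $f\in\cE(b)$ has $\|f\|^2\ge r$. Otherwise, a minimizing sequence for $U(r)$ is Cauchy for the Hilbert seminorm $\cI^{1/2}$, by the parallelogram identity. Along a subsequence, the kernels converge in $\mathbb L^2(\nu\otimes\nu)$ and almost everywhere, and their diagonals converge in $\mathbb L^2(\nu)$ and almost everywhere. Let $K_r$ be the pointwise limit, set to zero where there is none. It defines a nonnegative operator on $\mathbb L^2(\nu)$, and its construction involves neither $\sigma$ nor $m$.

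\begin{proposition}\label{upper}
There is $C_1\ge1$, depending only on $\alpha,\beta,b/\sigma$, such that if $C_1\sigma^2\le U(r)<\infty$, then $\PP_{f,\sigma}(\Phi_{K_r}=0)\le\beta$ for all $f\in\cE(b)$ with $\|f\|^2\ge r$.
\end{proposition}

\subsection{Optimality of the procedure.}

The lower bound requires the two constraints in $\cE(b)$ to be compatible. Put $f^b=\max(-b,\min(f,b))$.

\begin{assumption}\label{trunc}
For all $f\in H$, we have $f^b\in H$ and $Q(f^b)^{1/2}\le Q(f)^{1/2}+\sqrt n\,\|f-f^b\|/b$.
\end{assumption}

\emph{Example 1.} Truncation does not increase a Dirichlet form. So the assumption holds for Sobolev balls of order at most one, in any dimension, and for the balls defined by graph Laplacians.

\emph{Example 2.} We call the ellipsoid \emph{$\tau$-thick} if $H$ contains all functions with a finite fourth moment and $Q(f)\le\|f\|^2/\tau^2$. By the triangle inequality, the assumption then holds as soon as $\tau\ge b/\sqrt n$. Any form $Q_0$ has the $\tau$-thick version
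\[
Q(f)=\inf_g\{Q_0(g)+\|f-g\|^2/\tau^2\},
\]
which adds $\tau^2$ to each squared semi-axis. Thus every ellipsoid is covered once an approximation error of parametric size is tolerated.

\begin{thm}\label{rate}
There are $c,C>0$, depending only on $\alpha,\beta,b/\sigma$, such that $\rho_n^2\le Cr_n(\sigma^2)$ for all $\nu,Q,n,m$, and such that under Assumption \ref{trunc},
\[
\max\{\rho_n^2,\ \sigma^2/n\}\ge c\min\{r_n(\sigma^2),\ \sigma^2/\ln n\}.
\]
\end{thm}

Let $z_a$ denote the $a$ quantile of the standard Gaussian distribution.

\begin{thm}\label{sharp}
Fix $\sigma$ and $b$, and put $u_0=\sqrt2\,\sigma^2(z_{1-\alpha}+z_{1-\beta})$. Let $E,\nu,Q,m$ depend on $n$ in any way. Assume that the ellipsoid is $\tau$-thick with $n\tau^2\to\infty$, and that $1/n\ll r_n(u_0)\ll1/\ln n$. Then
\[
\rho_n^2/r_n(u_0)\longrightarrow1 .
\]
\end{thm}

\noindent\emph{Comments.}
\begin{enumerate}
\item If only the first term of \eqref{info} is kept, \eqref{program} is Ermakov's extremal problem. Theorem \ref{sharp} says that the other two terms are the whole correction needed for an arbitrary random design and an unknown variance.
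\item The proof attains the constant with $W_{K_r}$, $W_{K_r}^\circ$ and one purely diagonal statistic.
\item We do not claim the lower bounds for ellipsoids that violate the stated conditions.
\end{enumerate}

The role of the second sample can now be read from the program.

\begin{corollary}\label{second}
Let $r_n^0(u)$ be the value of $r_n(u)$ when $m=0$. For every design and every ellipsoid,
\[
\big(r_n^0(u)^{-2}+\bar m/u^2\big)^{-1/2}\le r_n(u)\le\min\{r_n^0(u),\ u/\sqrt{\bar m}\}.
\]
\end{corollary}

The upper bound is immediate. For the lower bound, multiply a kernel of trace $r$ that is feasible for $m=0$ by $u(u^2+\bar mr^2)^{-1/2}$. Thus a second sample caps the rate at $\min(m,n)^{-1/2}$ and has no other effect on it. If $r_n^0(u_0)=o(n^{-1/2})$, it does not even change the constant in Theorem \ref{sharp}, however large $m$ is.

\section{Two particular examples of ellipsoid.}\label{examples}

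\subsection{Linear functions.}

Take $E=\R^p$ and $X_1=\sqrt{pV}\,\Theta$, where $\Theta$ is uniform on the unit sphere and $V\ge0$ is independent of $\Theta$. The distribution of $V$ is fixed and has bounded support, with $\E V=1$ and $\Var V>0$. Let $\Pi$ be the orthogonal projector of $\mathbb L^2(\nu)$ onto the linear functions, and let $Q(f)=\|f-\Pi f\|^2/\tau^2$.

\begin{corollary}\label{linear}
Put $\theta_n=(n^2/p+n\Var V+\bar m)^{-1/2}$. If $p\to\infty$ and $1/n\ll\tau^2\ll\theta_n$, then $\rho_n^2\sim u_0\theta_n$.
\end{corollary}

\noindent\emph{Comments.} The bound of Bui (2019, Corollary 3.1) for the projection kernel has order $\sqrt p/n$. This is also the rate for a Gaussian design with unknown variance (Ingster, Tsybakov and Verzelen, 2010). Any fixed dispersion of the radius improves it to $n^{-1/2}$ when $p\gg n$, with no second sample.

\subsection{Sobolev balls.}\label{sob}

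Let $E=\R$, $m\ge n/2$, $\delta>1/2$ and $\kappa=2\delta-1$. Put
\[
|f|_\delta^2=\frac1{2\pi}\int|\xi|^{2\delta}|\hat f(\xi)|^2d\xi,\qquad Q(f)=|f|_\delta^2/R^2 .
\]
The space $H$ consists of the continuous $f\in\mathbb L^1(\R)\cap\mathbb L^2(\R)$ with $|f|_\delta<\infty$. Then $\cE(b)$ is the class $\mathcal S_\delta(R,b)$ of Bui (2019).

In that paper the second sample enters through $n/2$ differences of adjacent observations on a grid of $[0,1]$. By the Sobolev embedding, the squares of their means sum to $O(n^{1-2\min(\delta,1)})$, uniformly on $\cE(b)$. So that experiment coincides with \eqref{model} under $(H_0)$, and is within $o(1)$ of it in total variation on $\cE(b)$.

For a compact interval $I$, let $2I$ be the concentric interval of twice the length. Define
\[
N_n(\lambda)=\sup\sum_i\min\{1,n\nu(I_i)\},\qquad
\psi_n=\inf_{\lambda>0}\Big\{R^2\lambda+\frac{\sigma^2}n\sqrt{N_n(\lambda)}\Big\}.
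\]
The supremum is over finite families of compact intervals such that the $2I_i$ are disjoint and $\nu(I_i)|I_i|^\kappa\ge\lambda$. Note that $1\le N_n(\lambda)\le n$.

\begin{thm}\label{packing}
Assume that $\delta-1/2$ is not an integer. For every probability $\nu$ on $\R$, every $R>0$ and every $n\ge2$,
\[
\rho_n^2\asymp r_n(\sigma^2)\asymp\psi_n,
\]
with constants depending only on $\alpha,\beta,\delta,b/\sigma$.
\end{thm}

The bound $\rho_n^2\ge c\psi_n$ also holds at half-integer $\delta$. Our upper bound uses a Hardy inequality that fails there.

\begin{corollary}\label{tails}
In Theorem \ref{packing}, fix $R$ and let $\nu$ have a density bounded above and below by multiples of $(1+|x|)^{-1-a}$, where $a>0$. Then
\[
\rho_n^2\asymp\begin{cases}
n^{-4\delta/(4\delta+1)}&\text{if }a>2\delta-1,\\
(\sqrt{\ln n}/n)^{4\delta/(4\delta+1)}&\text{if }a=2\delta-1,\\
n^{-\frac{2\delta-1+a(4\delta-1)}{4\delta-2+a(4\delta-1)}}&\text{if }a<2\delta-1.
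\end{cases}
\]
\end{corollary}

In the last case the diagonal cannot be dispensed with.

\begin{proposition}\label{nodiag}
Let $\nu$ be as in Corollary \ref{tails} with $a<2\delta-1$, and put $e_0=4\delta a/(4\delta a+2\delta-1)$. Consider a level $\alpha$ test $\Phi$ that rejects when $T_K>q_K$ for some $K$ in a collection of $n^{o(1)}$ symmetric kernels. The thresholds $q_K$ may be any functions of $X$ and of the second sample. Then, for every $\eta>0$,
\[
\liminf_{n\to\infty}\ \sup\big\{\PP_{f,\sigma}(\Phi=0):\ f\in\cE(b),\ \|f\|^2\ge n^{-e_0-\eta}\big\}\ge1-\alpha .
\]
\end{proposition}

\noindent\emph{Comments.}
\begin{enumerate}
\item For all $a<2\delta-1$, the exponent $e_0$ is strictly smaller than the minimax exponent. For the Cauchy design and $\delta=2$, the minimax rate is $n^{-10/13}$, while $e_0=8/11$.
\item In the same example, Corollary 4.5 of Bui (2019) would give $(\ln\ln n/n)^{8/9}$. That statement therefore needs a further condition on the design. Its proof applies Plancherel's theorem as though $\nu$ were the Lebesgue measure.
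\item Counting eigenvalues by partitions and packings goes back to Birman and Solomyak (1967) and to Fefferman and Phong (see Fefferman, 1983). A separate treatment of bulk and tails also appears in local rates for density testing (Balakrishnan and Wasserman, 2019; Chhor and Carpentier, 2021).
\end{enumerate}

\section{Aggregated tests for an unknown design.}\label{aggreg}

The kernel $K_r$ depends on $\nu$. In the setting of Section \ref{sob}, aggregation removes this dependence. Let $\nu_n$ be the empirical distribution of the design. For integers $k,j\ge1$, let $S_{k,j}$ minimize
\[
\Lambda_k(S)=\sup\big\{|I|\,\nu_n(I)^{k/\ln n}:\ 2I\cap S=\emptyset\big\}
\]
among the nonempty subsets $S$ of $\{X_1,\dots,X_n\}$ with at most $2^j$ points.

The points of a finite set $S$ and the midpoints of consecutive points cut $\R$ into $2|S|$ intervals, which we call cells. Let $\mathcal P_q(S)$ be the space of functions that are polynomials of degree at most $q$ on each cell. Let $\Pi_{k,j,q}$ be the orthogonal projector of $\R^{n+m}$ onto
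\[
\{(P(X_1),\dots,P(X_n),0,\dots,0):\ P\in\mathcal P_q(S_{k,j})\}.
\]
For $k,j\ge1$ and $q\ge0$, we run the test based on $Y^\top\Pi_{k,j,q}Y/\hat v$ at level $\alpha e^{-w_{k,j,q}}$, where
\[
w_{k,j,q}=2\ln\big(kj(q+1)\big)+3\ln(\pi^2/6).
\]
The test $\Phi^*$ rejects when one of these tests does. It is a multiple Fisher test in the sense of Baraud, Huet and Laurent (2003), and it uses none of $\nu,\delta,R,b,\sigma$.

\begin{thm}\label{adaptive}
Let $n\ge16$, $m\ge n/2$ and $L=\ln\ln n$. The test $\Phi^*$ has level $\alpha$. Let $\delta>1/2$ with $\delta-1/2$ not an integer. For every $\nu$, every $R$ and every $f\in\cE(b)$, we have $\PP_{f,\sigma}(\Phi^*=0)\le\beta$ as soon as
\[
\|f\|^2\ge C(\alpha,\beta,\delta,b/\sigma)\inf_{\lambda>0}\Big\{R^2\lambda+\frac{\sigma^2}n\Big(\sqrt{LN_n(\lambda)}+L\Big)\Big\}.
\]
\end{thm}

\noindent\emph{Comments.} By Theorem \ref{packing}, the right hand side is at most $C(\sqrt L\,\rho_n^2+\sigma^2L/n)$ for all designs at once, including singular and heavy-tailed ones. In the first case of Corollary \ref{tails} it has order $(\sqrt{\ln\ln n}/n)^{4\delta/(4\delta+1)}$, which is the optimal adaptive rate in white noise (Spokoiny, 1996).

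\begin{appendices}

\section{Notation and proof of Proposition \ref{upper}}\label{appA}

By rescaling, we take $\sigma=1$ in all proofs. The constants $c,C$ may change from line to line, and depend only on the parameters allowed in the statement being proved.

For a kernel $K$, let $\gamma_K(x)=K(x,x)$ and $c_K=n\tr K/(n+m)$. We write $\|K\|_2$ for its norm in $\mathbb L^2(\nu\otimes\nu)$ and $\|K\|_\op$ for its norm as an operator on $\mathbb L^2(\nu)$. Let $G_K$ be the matrix $(K(X_i,X_j))$, padded with zeros to size $n+m$, and let $M_K=G_K-c_K\mathrm{Id}$. Matrix norms are written $|\cdot|_F$ and $|\cdot|_\op$, and $\ff=(f(X_1),\dots,f(X_n),0,\dots,0)^\top$.

The map $K\mapsto M_K$ is linear. A direct computation gives
\begin{equation}\label{Frob}
\cI(K)=\E|M_K|_F^2=n(n-1)\|K\|_2^2+\min_{y\in\R}\big\{n\|\gamma_K-y\|^2+my^2\big\},
\end{equation}
with the minimum attained at $y=c_K$. If $\cI(\cdot,\cdot)$ is the bilinear form associated with $\cI$, then also $\E\,\ff^\top M_K\ff=\cI(K,f\otimes f)$.

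Now let $K=K_r$, $U=U(r)$ and $M=M_K$. Since $K$ is the point of least norm in a closed convex set,
\begin{equation}\label{proj}
\cI(K,K')\ge U^2\qquad\text{for all }K'\in\cK\text{ with }\tr K'=r.
\end{equation}
Let $f\in\cE(b)$ with $\|f\|^2\ge r$. Taking $K'=r\|f\|^{-2}f\otimes f$ gives
\begin{equation}\label{signal}
s:=\cI(K,f\otimes f)\ge U^2\|f\|^2/r\ge U^2 .
\end{equation}

\emph{Critical values.} We have
\begin{equation}\label{Wid}
W_K-\tr G_K=Y^\top MY/\hat v-\tr M,\qquad\E\tr M=0,\qquad\E(\tr M)^2\le U^2 .
\end{equation}
Under $(H_0)$, $Y/|Y|$ is uniform on the sphere. So for a symmetric matrix $B$ of trace zero, $Y^\top BY/\hat v$ is centered with variance at most $2|B|_F^2$. We apply this to the trace-free part of $M$ and to its off-diagonal part. By Chebyshev's inequality, the conditional $(1-a)$ null quantiles of $W_K-\tr G_K$ and of $W_K^\circ$ are at most $\sqrt{2/a}\,|M|_F$.

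\emph{Moments under $f$.} Write $Y^\top MY=T_K+\Delta$, where $\Delta=\sum_iM_{ii}Y_i^2$. Put $s_1=n(n-1)\langle Kf,f\rangle\ge0$. Then $\E T_K=s_1$ and $\E\Delta=s-s_1$. The variance formula for $U$-statistics gives
\[
\Var T_K\le4n(n-1)(n-2)(1+b^2)\|Kf\|^2+2n(n-1)(1+b^2)^2\|K\|_2^2 .
\]
Since $K$ is nonnegative, $\|Kf\|^2\le\|K\|_\op\langle Kf,f\rangle$. Moreover $(n-1)\|K\|_\op\le U$, and $\Delta$ is a sum of independent terms. Therefore
\begin{equation}\label{vars}
\Var T_K\le C(Us_1+U^2),\qquad\Var\Delta\le C\sum_i\E M_{ii}^2\le CU^2 .
\end{equation}

\emph{Conclusion.} By the inequalities of Markov and Chebyshev, there is $C_2$ such that the following hold together with probability at least $1-\beta$: $\hat v\le C_2$; both quantiles and $|\tr M|$ are at most $C_2U$; and
\[
T_K\ge s_1-C_2\sqrt{Us_1+U^2},\qquad\Delta\ge s-s_1-C_2U .
\]
If $s_1\ge C_3U$ with $C_3$ large enough, then $T_K>C_2^2U$ and the test based on $W_K^\circ$ rejects. Otherwise \eqref{signal} gives $T_K+\Delta\ge U^2-CU$. This exceeds $2C_2^2U$ when $U\ge C_1$, and by \eqref{Wid} the test based on $W_K$ rejects. \qed

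\section{Proof of Theorem \ref{rate}}

The upper bound follows from Proposition \ref{upper} and \eqref{scaling}. For the lower bound we use Gaussian priors. Given a finite sum $K=\sum_kg_k\otimes g_k$ and $0<t\le1$, put
\[
F=\sqrt t\sum_k\xi_kg_k,
\]
where the $\xi_k$ are independent standard Gaussian variables.

\begin{lemma}\label{prior}
Suppose that $r=\tr K\ge1/n$ and $\cI(K)\le C_0$. Suppose that for every $t\le t_0$ there is a random function $\tilde F$ with $n\E\|F-\tilde F\|^2\le C_0t^2$, which belongs to $\cE(b)$ outside an event of probability at most $C_0t$. Then $\rho_n^2\ge c(\alpha,\beta,C_0,t_0)\,r$.
\end{lemma}

\begin{proof}
Under the prior $F$ and given $X$, the vector $Y$ is centered Gaussian with covariance $\mathrm{Id}+tG_K$. The eigenvalues $l_k$ of this matrix are at least $1$. We compare with the null distribution of variance $v=1+tc_K\ge1$. Since $x-1-\ln x\le(x-1)^2/x$, the conditional Kullback divergence is at most
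\[
\frac12\sum_k\frac{(l_k-v)^2}{l_kv}\le\frac{t^2}2|M_K|_F^2 .
\]
By \eqref{Frob} and Pinsker's inequality, the total variation distance is at most $t\sqrt{C_0}/2$. Replacing $F$ by $\tilde F$ adds at most $\frac12\sqrt n\,\E\|F-\tilde F\|\le t\sqrt{C_0}/2$.

Let $\lambda_k$ be the eigenvalues of $K$, which sum to $r$. Then
\[
\PP(\|F\|^2\le t^{3/2}r)\le e^{1/2}\,\E e^{-\|F\|^2/(2t^{3/2}r)}=e^{1/2}\prod_k\Big(1+\frac{\lambda_k}{t^{1/2}r}\Big)^{-1/2}\le e^{1/2}t^{1/4}.
\]
Since $nr\ge1$, we also have $\PP(\|F-\tilde F\|^2>t^{3/2}r/4)\le4C_0t^{1/2}$. Hence every level $\alpha$ test has second kind error at least $1-\alpha-Ct^{1/4}$ at some $f\in\cE(b)$ with $\|f\|^2\ge t^{3/2}r/4$. For small $t$ this error exceeds $\beta$.
\end{proof}

For $\xi$ standard Gaussian and $v>0$,
\begin{equation}\label{clip}
\E(\sqrt v|\xi|-b)_+^2\le ve^{-b^2/(2v)}\le4b^{-2}v^2e^{-b^2/(4v)} .
\end{equation}
Let $r=\tr K$. We apply \eqref{clip} with $v=t\gamma_K(x)$, and use $\gamma_K\le2(\gamma_K-r)$ on the set $\{\gamma_K>2r\}$. This gives
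\begin{equation}\label{clip2}
\E\|F-F^b\|^2\le\frac{16t^2}{b^2}\Big(r^2e^{-b^2/(8tr)}+\frac{\cI(K)}n\,e^{-b^2/(4\sup\gamma_K)}\Big).
\end{equation}

Now put $r=\frac12\min\{r_n(1),1/\ln n\}$. If $r<1/n$ there is nothing to prove. Otherwise choose $K\in\cK$ with $\tr K=r$ and $\cI(K)\le1$. For $t\le b^2/8$, \eqref{clip2} gives $n\E\|F-F^b\|^2\le Ct^2$. Since $\E Q(F)\le t$, Assumption \ref{trunc} and Markov's inequality give $F^b\in\cE(b)$ outside an event of probability at most $Ct$. Lemma \ref{prior} with $\tilde F=F^b$ concludes the proof. \qed

\section{Proof of Theorem \ref{sharp}}

Thickness allows us to modify any nearly optimal kernel so that a central limit theorem applies.

\begin{lemma}\label{trim}
Assume $\tau$-thickness with $n\tau^2\to\infty$. Let $K\in\cK$ satisfy $\cI(K)=O(1)$ and $1/n\ll r=\tr K\ll1$. There is $K'\in\cK$ such that
\[
(1-o(1))r\le\tr K'\le r,\quad\cI(K')\le\cI(K)+o(1),\quad\sup\gamma_{K'}\to0,\quad n\|K'\|_\op\to0 .
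\]
Moreover, $|M_{K'}|_\op\to0$ and $|M_{K'}|_F^2-\cI(K')\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\zeta\to0$ so slowly that $r/\zeta^2\to0$ and $n\zeta^2\min(r,\tau^2)\to\infty$. On $A=\{\gamma_K>\zeta^2\}$ we have $\gamma_K\le2(\gamma_K-r)$ for large $n$. So $\int_A\gamma_K\,d\nu\le C/(n\zeta^2)$, which is $o(\min(r,\tau^2))$.

First replace each $g_k$ by $g_k\mathbf 1_{A^c}$. The trace drops by $o(r)$. By Minkowski's inequality and thickness, $\sum_kQ(g_k\mathbf 1_{A^c})\le1+o(1)$. By \eqref{Frob}, $\cI$ does not increase, because $|\gamma_K-c_K|\ge c_K$ on $A$.

Next apply an orthogonal transformation to this finite family to make it orthogonal in $\mathbb L^2(\nu)$. This changes neither the kernel nor the sum of the values of $Q$. Delete the members whose squared norm exceeds $\zeta/n$. Their squared norms sum to at most $n\|K\|_2^2/\zeta\le C/(n\zeta)=o(r)$. The diagonal decreases by a function $\gamma_0$ with $0\le\gamma_0\le\zeta^2$, so that $n\|\gamma_0\|^2\le C\zeta$. By \eqref{Frob}, $\cI$ increases by at most $o(1)$. Dividing by a factor $1+o(1)\ge1$ gives $K'\in\cK$ with the first four properties.

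For all $x,y$ we now have
\begin{equation}\label{flat}
|K'(x,y)|\le\zeta^2,\qquad\chi(x):=\int K'(x,y)^2d\nu(y)\le\|K'\|_\op\,\gamma_{K'}(x)\le\zeta^3/n .
\end{equation}
The diagonal entries of $M_{K'}$ are bounded by $\zeta^2$. For its off-diagonal part $B$, we count closed walks of length four and use $n^2\|K'\|_2^2=O(1)$:
\[
\E\tr B^4\le n^4\|K'\|_\op^2\|K'\|_2^2+2n^3\|\chi\|^2+n^2\iint K'^4\,d\nu\,d\nu\to0 .
\]
Hence $|M_{K'}|_\op\to0$ in probability. Finally, the variance formula for $U$-statistics gives
\[
\Var|M_{K'}|_F^2\le C\Big(n^3\|\chi\|^2+n^2\iint K'^4\,d\nu\,d\nu+n\int(\gamma_{K'}-c_{K'})^4d\nu\Big)\to0.\qedhere
\]
\end{proof}

\emph{Lower bound.} Let $r=r_n(u_0)$. Apply Lemma \ref{trim} to a kernel $K\in\cK$ with $\cI(K)\le u_0^2$ and $\tr K\sim r$. Fix $t\in(0,1)$, and let $F$ be the Gaussian prior with covariance $tK'$.

The Gaussian quadratic form $Q(F)$ has mean at most $t$, and its largest eigenvalue is at most $\|K'\|_\op/\tau^2\to0$. So $Q(F)\le t+o_P(1)$. In the same way, $\|F\|^2/r\to t$ in probability. Since $r\ln n\to0$, \eqref{clip2} gives $n\E\|F-F^b\|^2\to0$. It follows that $F^b\in\cE(b)$ and $\|F^b\|^2\ge t^2r$ with probability tending to one, and that the mixtures induced by $F$ and $F^b$ are within $o(1)$ in total variation.

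Let $v=1+tc_{K'}$, and let $\mu_k$ be the eigenvalues of $tM_{K'}/v$. Under the null distribution of variance $v$ and given $X$, the log-likelihood ratio of the mixture induced by $F$ is distributed as
\[
\frac12\sum_k\Big(\frac{\mu_k}{1+\mu_k}\,\xi_k^2-\ln(1+\mu_k)\Big).
\]
Take any subsequence along which $t^2\cI(K')/2\to d^2$, with $d\ge0$. Then $\max_k|\mu_k|\to0$ and $\frac12\sum_k\mu_k^2\to d^2$ in probability. By Lindeberg's theorem, the log-likelihood ratio tends in law to $\mathcal N(-d^2/2,d^2)$. By the Neyman--Pearson lemma and Le Cam's third lemma, the limit inferior of the second kind error of level $\alpha$ tests against the mixture is at least $\PP(\xi\le z_{1-\alpha}-d)$. This exceeds $\beta$, since $d\le t(z_{1-\alpha}+z_{1-\beta})$. Hence $\liminf\rho_n^2/r\ge t^2$, and we let $t\uparrow1$.

\emph{Upper bound.} Fix $\eta>0$ and now let $r=(1+\eta)r_n(u_0)$. Suppose that $\rho_n^2>(1+\eta)r$ along a subsequence. We derive a contradiction, extracting further subsequences freely.

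By Proposition \ref{upper}, $U((1+\eta)r)<C_1$. So there is $K_1\in\cK$ with trace $(1+\eta)r$ and $\cI(K_1)\le C_1^2$. By \eqref{scaling}, we may assume that $U(r)\to u\in[(1+\eta)u_0,C_1]$.

Apply Lemma \ref{trim} to a kernel of $\cK$ with trace $r$ and $\cI\le U(r)^2+1/n$, and call the result $K'$. For some $\theta=o(1)$, the kernel $K''=(1-\theta)K'+\theta K_1\in\cK$ has trace $r$. Write $K=K_r$ and $M=M_K$. By \eqref{proj}, $\cI(K''-K)\le\cI(K'')-U(r)^2=o(1)$, and therefore $\cI(K'-K)\to0$. With \eqref{Frob} and Lemma \ref{trim}, this gives
\[
n\|K\|_\op\to0,\qquad|M|_\op\to0\quad\text{and}\quad|M|_F\to u\quad\text{in probability}.
\]
So the law of $\epsilon^\top M\epsilon-\tr M$ given $X$ tends weakly, in probability, to $\mathcal N(0,2u^2)$. By \eqref{Wid}, the conditional $(1-a)$ null quantile of $W_K-\tr G_K$ tends in probability to $\sqrt2\,uz_{1-a}$.

For any kernel $K_0$, put
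\[
\omega_{K_0}(x)=n(n-1)\int K_0(x,y)^2d\nu(y)+n\big(\gamma_{K_0}(x)-c_{K_0}\big)^2,
\]
so that $\int\omega_{K_0}d\nu\le\cI(K_0)$. By \eqref{flat}, $\sup\omega_{K'}=o(n)$. Consider the diagonal statistic
\[
Z=\frac1n\sum_{i\le n}\omega_{K'}(X_i)\,(Y_i^2/\hat v-1).
\]
If $\|f\|_\infty\le b$ and $\|f\|\to0$, then $\hat v\to1$ in probability, and Chebyshev's inequality gives $Z=\int\omega_{K'}f^2d\nu+o_P(1)$. In particular, the conditional null quantiles of $Z$ tend to zero in probability.

Choose $\alpha'<\alpha$ such that $z_{1-\alpha'}-u/\sqrt2<-z_{1-\beta}$. We aggregate the test based on $W_K$ at level $\alpha'$ with the tests based on $W_K^\circ$ and $Z$, each at level $(\alpha-\alpha')/2$. Since $\rho_n^2>r$, there are functions $f=f_n\in\cE(b)$ with $\|f\|^2\ge r$ at which this level $\alpha$ test has second kind error larger than $\beta$. Define $s$ and $s_1$ as in Appendix \ref{appA}. Along a subsequence, one of four cases holds.

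\begin{enumerate}
\item $s_1\to\infty$. By \eqref{vars}, the test based on $W_K^\circ$ rejects with probability tending to one.
\item $s_1$ is bounded and $s\to\infty$. By \eqref{vars}, the same holds for $W_K$.
\item $s_1$ and $s$ are bounded, and $\int\omega_{K'}f^2d\nu$ stays away from zero. By \eqref{signal}, $\|f\|\to0$, so the same holds for $Z$.
\item $s_1$ and $s$ are bounded, and $\int\omega_{K'}f^2d\nu\to0$. Since $\omega_K\le2\omega_{K'}+2\omega_{K-K'}$ and $|f|\le b$, we have $\int\omega_Kf^2d\nu\to0$. Expanding as for \eqref{vars},
\[
\E|M\ff|^2+\Var(\ff^\top M\ff)\le C\Big(n\|K\|_\op\,s_1+\int\omega_Kf^2d\nu\Big)\to0 .
\]
Again $\|f\|\to0$, so $W_K-\tr G_K=\epsilon^\top M\epsilon-\tr M+s+o_P(1)$. Since $s\ge U(r)^2$, the limit superior of the second kind error is at most $\PP(\xi\le z_{1-\alpha'}-u/\sqrt2)<\beta$.
\end{enumerate}
Each case is a contradiction. Hence $\limsup\rho_n^2/r_n(u_0)\le(1+\eta)^2$ for every $\eta>0$. \qed

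\section{Proof of Corollary \ref{linear}}

The kernel $r\langle x,y\rangle/p$ belongs to $\cK$. It has trace $r$ and satisfies $\cI\sim r^2/\theta_n^2$.

Conversely, let $K=\sum_kg_k\otimes g_k\in\cK$ have trace $r\gg\tau^2$. Since $\sum_k\|g_k-\Pi g_k\|^2\le\tau^2$,
\[
r-\tau^2\le\sum_k\|\Pi g_k\|^2\le\sqrt p\,\|K\|_2 .
\]
Every linear function $\ell$ satisfies $\E[\ell(X_1)^2(V-1)]=\|\ell\|^2\Var V$. As $V$ is bounded, it follows that $\operatorname{Cov}(\gamma_K(X_1),V)=r\Var V+O(\tau\sqrt r)$. By the Cauchy--Schwarz inequality, $\Var\gamma_K(X_1)\ge(1-o(1))r^2\Var V$. Hence $\cI(K)\ge(1-o(1))r^2/\theta_n^2$. Thus $r_n(u_0)\sim u_0\theta_n$, and Theorem \ref{sharp} applies. \qed

\section{Proof of Theorem \ref{packing}}

We say that a measure $\mu$ is \emph{$\lambda$-thin off $S$} if $\mu(I)|I|^\kappa\le\lambda$ whenever $2I\cap S=\emptyset$. Put $q=\lceil\delta\rceil-1$.

\begin{lemma}\label{hardy}
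Let $\mu$ be a finite measure with bounded support that is $\lambda$-thin off a finite nonempty set $S$. For every $f\in H$ there is $P\in\mathcal P_q(S)$ with $\int(f-P)^2d\mu\le C\lambda|f|_\delta^2$.
\end{lemma}

\begin{proof}
Let $|g|_{\delta,J}$ be the Sobolev--Slobodeckij seminorm on an interval $J$. It vanishes on polynomials of degree at most $q$, its square is superadditive in $J$, and $|g|_{\delta,\R}$ is a multiple of $|g|_\delta$. On $(0,1)$, write $\|g\|_{H^\delta}^2=\int_0^1g^2+|g|_{\delta,(0,1)}^2$. We use three standard facts.
\begin{enumerate}
\item[(i)] $\inf_{\deg P\le q}\|g-P\|_{H^\delta}\le C|g|_{\delta,(0,1)}$ (Dupont and Scott, 1980).
\item[(ii)] $\sup|g^{(j)}|\le C\|g\|_{H^\delta}$ for $j<\delta-1/2$ (Sobolev embedding).
\item[(iii)] If $\delta-1/2$ is not an integer and $g^{(j)}(0)=0$ for all $j<\delta-1/2$, then $\int_0^1g^2x^{-2\delta}dx\le C\|g\|_{H^\delta}^2$. This is Hardy's inequality (Grisvard, 1985, Theorem 1.4.4.4 and Corollary 1.5.1.6, applied to $g$ times a cutoff).
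\end{enumerate}
Shorten the two outer cells to bounded intervals, so that the cells still cover the support of $\mu$. Up to reflection, a cell is $[s,s+\ell]$ with $s\in S$. It is the union of $\{s\}$ and of its \emph{dyadic pieces} $J_k=s+[2^{-k-1}\ell,2^{-k}\ell]$, $k\ge0$. Since $2J_k\cap S=\emptyset$, we have $\mu(J_k)\le\lambda|J_k|^{-\kappa}$.

By superadditivity, it suffices to find a polynomial $P$ of degree at most $q$ with $P(s)=f(s)$ and
\[
\sum_k|J_k|^{-\kappa}\sup_{J_k}(f-P)^2\le C|f|_{\delta,(s,s+\ell)}^2 .
\]
This inequality is scale invariant, so we take $s=0$ and $\ell=1$. Apply (i), then subtract a Taylor polynomial at $0$, whose coefficients are controlled by (ii). We obtain $g=f-P$ that satisfies the condition of (iii), with $\|g\|_{H^\delta}\le C|f|_{\delta,(0,1)}$. Rescaling (ii) gives
\[
|J_k|^{-\kappa}\sup_{J_k}g^2\le C\int_{J_k}g^2x^{-2\delta}dx+C|g|_{\delta,J_k}^2 .
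\]
We sum over $k$ and use (iii).
\end{proof}

\begin{lemma}\label{geom}
For every $\lambda>0$ there are a set $S$ with $1\le|S|\le N_n(\lambda)$ and a Borel set $A$ with bounded complement such that $n\nu(A)\le CN_n(\lambda)$ and the restriction of $\nu$ to $A^c$ is $C\lambda$-thin off $S$.
\end{lemma}

\begin{proof}
Let $h(x)=\min\{y>0:\ \nu([x-y,x+y])(2y)^\kappa\ge\lambda\}$. The function $h$ is $1$-Lipschitz, is bounded away from zero, and tends to infinity with $|x|$. For every bounded interval $J$ and every $y>0$,
\begin{equation}\label{cover}
\nu(J\cap\{h\ge y\})\le(1+2|J|/y)\,\lambda y^{-\kappa}.
\end{equation}
Indeed, an interval of length $y/2$ that meets $\{h\ge y\}$ has mass less than $\lambda y^{-\kappa}$.

For $k=1,2,\dots$, let $s_k$ minimize $h$ over the closed set
\[
\{x:\ |x-s_i|\ge5h(x)\text{ for all }i<k\},
\]
as long as this set is not empty. The numbers $h_k=h(s_k)$ are nondecreasing. They tend to infinity if the sequence is infinite, because the $s_k$ are uniformly separated. So for each $x$ there is a first index $i=i(x)$ with $|x-s_i|<5h(x)$, and this index satisfies $h_i\le h(x)$. The intervals $[s_k-h_k,s_k+h_k]$ have disjoint doubles. Hence
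\begin{equation}\label{count}
\sum_k\min\{1,n\lambda(2h_k)^{-\kappa}\}\le N_n(\lambda).
\end{equation}

Define $h_*$ by $n\lambda(2h_*)^{-\kappa}=1$. Let $A=\{h>h_*\}$ and $S=\{s_k:h_k\le h_*\}$. Then $|S|\le N_n(\lambda)$ by \eqref{count}. If $S$ is empty then $A=\R$, and we replace $S$ by any singleton.

Put $y_i=\max(h_*,h_i)$. A point $x\in A$ with $i(x)=i$ satisfies $2^jy_i\le h(x)<2^{j+1}y_i$ for some $j\ge0$, and then $|x-s_i|<10\cdot2^jy_i$. By \eqref{cover}, these points have total mass at most $\sum_j41\lambda(2^jy_i)^{-\kappa}\le C\lambda y_i^{-\kappa}$. Summing over $i$ and using \eqref{count} gives $n\nu(A)\le CN_n(\lambda)$.

Finally, let $2I\cap S=\emptyset$ and $x\in I\setminus A$. Then $s_{i(x)}\in S$, so $h(x)\ge|I|/10$. By \eqref{cover}, $\nu(I\setminus A)\le C\lambda|I|^{-\kappa}$.
\end{proof}

\emph{Upper bound.} Fix $\lambda$ and take $S,A$ from Lemma \ref{geom}. Let $\Pi$ be the orthogonal projector of $\mathbb L^2(\nu)$ onto $\{P\mathbf 1_{A^c}:P\in\mathcal P_q(S)\}$. Its rank is $D\le CN_n(\lambda)$. Let $K=\sum_kg_k\otimes g_k\in\cK$ with $\cI(K)\le1$. By Lemma \ref{hardy},
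\[
\int_{A^c}\gamma_K\,d\nu\le\sum_k\|\Pi g_k\|^2+CR^2\lambda\le\sqrt D\,\|K\|_2+CR^2\lambda .
\]
Here $\|K\|_2\le\sqrt2/n$. Since $m\ge n/2$, we also have $n\|\gamma_K\|^2\le3$, so $\int_A\gamma_K\,d\nu\le\sqrt{3\nu(A)/n}$. It follows that $r_n(1)\le C\psi_n$. By Theorem \ref{rate}, $\rho_n^2\le Cr_n(1)$.

\emph{Lower bound.} Take $\lambda=\psi_n/(2R^2)$, so that $n^2\psi_n^2\le4N_n(\lambda)$. Choose intervals $I_i$ that achieve at least half of the supremum defining $N_n(\lambda)$. Let $\varphi_i$ be rescaled copies of a fixed smooth function, with $\mathbf 1_{I_i}\le\varphi_i\le\mathbf 1_{2I_i}$. Put
\[
\mu_i=\|\varphi_i\|^2,\qquad\pi_i=\min(1,n\mu_i),\qquad N=\sum_i\pi_i,\qquad a_i^2=\frac{\psi_n\pi_i}{N\mu_i}.
\]
Then $N\ge N_n(\lambda)/2$. The kernel $K=\sum_ia_i^2\varphi_i\otimes\varphi_i$ has trace $\psi_n\ge1/n$. Both $n^2\sum_ia_i^4\mu_i^2$ and $n\sum_ia_i^4\mu_i$ are at most $n^2\psi_n^2/N\le8$. Hence $\cI(K)\le16$.

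Let $F=\sum_i\sqrt t\,a_i\xi_i\varphi_i$, and define $\tilde F$ by truncating each coefficient at $\pm b$. Then $\|\tilde F\|_\infty\le b$, and \eqref{clip} gives $n\E\|F-\tilde F\|^2\le Ct^2$. The coefficients of $\tilde F$ are independent and centered, and $Q(\varphi_i)=C|I_i|^{-\kappa}/R^2\le C\mu_i/(R^2\lambda)$. So $\E Q(\tilde F)\le Ct$. Lemma \ref{prior} gives $\rho_n^2\ge c\psi_n$. \qed

\section{Proof of Corollary \ref{tails} and Proposition \ref{nodiag}}

In a family of intervals with disjoint doubles, at most one double contains $0$. Every other interval lies in a shell $\{T\le1+|x|\le6T\}$ with $T=2^j$, $j\ge0$. Such a shell has mass of order $T^{-a}$. Inside it, the condition $\nu(I)|I|^\kappa\ge\lambda$ means, up to constants, that $|I|\ge(\lambda T^{1+a})^{1/(2\delta)}$. So for a small constant $\lambda_0$ and $1/n\le\lambda\le\lambda_0$,
\[
N_n(\lambda)\asymp\sum_{j\ge0}\min\Big\{\big(2^{j(\kappa-a)}/\lambda\big)^{1/(2\delta)},\ n2^{-ja}\Big\}.
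\]
For the lower estimate we pack each $[T,2T]$ with intervals of the minimal admissible order of length. This is possible for all $j$ when $a\le\kappa$, and for the dominant term $j=0$ when $a>\kappa$. In the three cases of the corollary, the sum has order
\[
\lambda^{-1/(2\delta)},\qquad\lambda^{-1/(2\delta)}\ln n,\qquad n(\lambda n^{2\delta})^{-a/(\kappa(1+a))},
\]
respectively. Balancing $\lambda$ with $\sqrt{N_n(\lambda)}/n$ proves Corollary \ref{tails}.

For Proposition \ref{nodiag}, put $T=n^{e_0/a}$, $h=T^{1/(2\delta)}$ and $t=n^{-\eta/3}$. In $[T,2T]$, place $p\asymp T/h$ rescaled copies $\varphi_k$ of a fixed smooth bump with values in $[0,1]$, with disjoint supports of length $h$. Let $F=t\sum_k\xi_k\varphi_k$, where the $\xi_k$ are now independent random signs. Then
\[
\E Q(F)\le Ct^2ph^{-\kappa}\le Ct^2,\qquad\|F\|^2\asymp t^2n^{-e_0}.
\]
So $F$ belongs to the stated alternative with probability tending to one.

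Let $\Gamma$ be the number of ordered pairs $i\ne j$ such that $X_i$ and $X_j$ lie in the same support. By the choice of $e_0$, $\E\Gamma\le Cn^2T^{-2a}/p\le C$.

Condition on $X$ and on the second sample. Let $A$ be the $n\times n$ matrix of $T_K$, which has zero diagonal; we may assume $A\ne0$. The matrix $B=(\varphi_k(X_i))$ satisfies $|B|_\op^2\le1+\Gamma$ and $|\tr B^\top AB|\le\sqrt\Gamma\,|A|_F$. The signal changes $T_K$ by
\[
2t\,\xi^\top B^\top A\epsilon+t^2\,\xi^\top B^\top AB\xi,
\]
whose second moment is therefore at most $Ct^2(1+\Gamma)^2|A|_F^2$.

By Carbery and Wright (2001), a nonzero polynomial $P$ of degree at most two in Gaussian variables satisfies $\PP(|P|\le x(\E P^2)^{1/2})\le C\sqrt x$. We apply this to $P=\epsilon^\top A\epsilon-q_K$, for which $\E P^2\ge|A|_F^2$, with $x=t^{2/3}$. Together with Markov's inequality, it shows that the signal changes the indicator of $\{T_K>q_K\}$ with conditional probability at most $Ct^{1/3}(1+\Gamma)$. A union bound over the $n^{o(1)}$ kernels shows that, with probability tending to one, $\Phi$ takes the same value as it does without the signal. \qed

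\section{Proof of Theorem \ref{adaptive}}

The level is at most $\alpha$ because $\sum e^{-w_{k,j,q}}=1$. For the power we may assume that $n$ is larger than a constant, since otherwise the alternative is empty for a large $C$. Fix $\lambda$, write $N=N_n(\lambda)$, and take $S,A$ from Lemma \ref{geom}.

\emph{Step 1: knots for the empirical distribution.} Consider the dyadic pieces $J$ of the cells of $S$, as in Lemma \ref{hardy}, with outer cells long enough to cover $A^c$. Let $B_J$ be the number of design points in $J\setminus A$. It is binomial, with mean at most $m_J=Cn\lambda|J|^{-\kappa}$. We call $J$ overloaded if $B_J>2m_J$.

On that event $B_J\le2(B_J-\E B_J)^4/m_J^3$. The fourth central moment of $B_J$ is at most $3m_J^2+m_J$. Hence
\[
\E\big[B_J\mathbf 1\{B_J>2m_J\}\big]\le\min(m_J,\ 8/m_J).
\]
Within a cell the $m_J$ form a geometric sequence of ratio $2^\kappa$, so these bounds sum to at most $C$.

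Let $\hat S$ consist of the design points in $A$, those in overloaded pieces, and the nearest design point on each side of each point of $S$, equality being allowed. Then $\E|\hat S|\le CN$.

Suppose that $2I\cap\hat S=\emptyset$ and $\nu_n(I)>0$. Then $2I\cap S=\emptyset$, since otherwise $2I$ would contain one of these nearest points. So $I$ meets at most two cells, and only pieces with $|J|\ge|I|/4$. Every design point of $I$ is counted in $B_J$ for some piece $J$ that is not overloaded. Therefore
\[
n\nu_n(I)\le\sum_{J\cap I\ne\emptyset}2m_J\le Cn\lambda|I|^{-\kappa},
\]
which means that $\nu_n$ is $C\lambda$-thin off $\hat S$.

\emph{Step 2: choice of a model.} Take $k=\lceil(\ln n)/\kappa\rceil$ and $q=\lceil\delta\rceil-1$. By Markov's inequality there is a deterministic $j$ with $2^j\le CN$ and $\PP(|\hat S|>2^j)\le\beta/4$. Since $N\le n$, we have $w_{k,j,q}\le CL$.

Every nonzero value $y$ of $\nu_n$ lies in $[1/n,1]$, so $e^{-1}y^{1/\kappa}\le y^{k/\ln n}\le y^{1/\kappa}$. On the event $|\hat S|\le2^j$ we have $\Lambda_k(S_{k,j})\le\Lambda_k(\hat S)$, and hence $\nu_n$ is $C\lambda$-thin off $S_{k,j}$. Write $\Pi=\Pi_{k,j,q}$. Lemma \ref{hardy} gives
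\[
|\ff-\Pi\ff|^2\le CnR^2\lambda .
\]
By Chebyshev's inequality, $|\ff|^2\ge n\|f\|^2/2$ outside an event of probability at most $4b^2/(n\|f\|^2)\le\beta/4$.

\emph{Step 3: the Fisher test.} We condition on $X$. The rank $D$ of $\Pi$ satisfies $1\le D\le\min(n,CN)$, and $D'=n+m-D\ge n/2\ge D/2$. The test rejects when $|\Pi Y|^2>z|Y-\Pi Y|^2$ for a critical value $z$. Put $x=w_{k,j,q}+\ln(2/\alpha)$. Then $x\le CL\le D'/16$ for large $n$.

By Birg\'e (2001, Lemma 8.1), a $\chi^2_D$ variable exceeds $D+2\sqrt{Dx}+2x$ with probability at most $e^{-x}$, and falls below $D-2\sqrt{Dx}$ with probability at most $e^{-x}$. So
\[
z\le\frac{D+2\sqrt{Dx}+2x}{D'-2\sqrt{D'x}} .
\]
This gives $z\le C$, $zD'\le D+C(\sqrt{Dx}+x)$ and $z\sqrt{D'}\le C\sqrt{D+x}$. We apply Chebyshev's inequality to the two noncentral chi-square variables. With conditional probability at least $1-\beta/2$,
\[
|\Pi Y|^2-z|Y-\Pi Y|^2\ge\tfrac12|\Pi\ff|^2-C\big(|\ff-\Pi\ff|^2+\sqrt{Dx}+x\big).
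\]
On the events of Step 2, the right hand side is at least $n\|f\|^2/4-C(nR^2\lambda+\sqrt{LN}+L)$. This is positive under the condition of the theorem, when $\lambda$ nearly attains the infimum. \qed

\end{appendices}

\section*{References}
\begingroup\small\parindent0pt\parskip4pt

Balakrishnan, S. and Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. \emph{Ann. Statist.}, 47:1893--1927.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli}, 8:577--606.

Baraud, Y., Huet, S., and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. \emph{Ann. Statist.}, 31:225--251.

Birg\'e, L. (2001). An alternative point of view on Lepski's method. \emph{IMS Lecture Notes Monogr. Ser.}, 36:113--133.

Birman, M.~S. and Solomyak, M.~Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sb.}, 2:295--317.

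Bui, T.~T.~T. (2019). Aggregated kernel based tests for signal detection in a regression model. arXiv:1904.02965.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8:233--248.

Chhor, J. and Carpentier, A. (2021). Goodness-of-fit testing for H\"older-continuous densities: sharp local minimax rates. arXiv:2109.04346.

Comminges, L. and Dalalyan, A. (2013). Minimax testing of a composite null hypothesis defined via a quadratic functional in the model of regression. \emph{Electron. J. Stat.}, 7:146--190.

Cox, D., Koh, E., Wahba, G., and Yandell, B.~S. (1988). Testing the (parametric) null model hypothesis in (semiparametric) partial and generalized spline models. \emph{Ann. Statist.}, 16:113--119.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.}, 34:441--463.

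Ermakov, M.~S. (1990). Minimax detection of a signal in a Gaussian white noise. \emph{Theory Probab. Appl.}, 35:667--679.

Fefferman, C. (1983). The uncertainty principle. \emph{Bull. Amer. Math. Soc.}, 9:129--206.

Fromont, M., Laurent, B., and Reynaud-Bouret, P. (2013). The two-sample problem for Poisson processes: adaptive tests with a nonasymptotic wild bootstrap approach. \emph{Ann. Statist.}, 41:1431--1461.

Goeman, J.~J., van de Geer, S.~A., and van Houwelingen, H.~C. (2006). Testing against a high dimensional alternative. \emph{J. R. Stat. Soc. B}, 68:477--493.

Grisvard, P. (1985). \emph{Elliptic Problems in Nonsmooth Domains}. Pitman.

Ingster, Y.~I. and Sapatinas, T. (2009). Minimax goodness-of-fit testing in multivariate nonparametric regression. \emph{Math. Methods Statist.}, 18:241--269.

Ingster, Y.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

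Ingster, Y.~I., Tsybakov, A.~B., and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.}, 4:1476--1526.

Pathak, R., Wainwright, M.~J., and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.}, 52.

Sang, S., Lin, S.-B., and Zhu, X. (2026). Spectral regularization for regression specification testing. arXiv:2611.41238.

Spokoiny, V.~G. (1996). Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.}, 24:2477--2498.

Wei, Y. and Wainwright, M.~J. (2020). The local geometry of testing in ellipses: tight control via localized Kolmogorov widths. \emph{IEEE Trans. Inform. Theory}, 66. arXiv:1712.00711.

\endgroup
\end{document}
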